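# Sharp Limits on the Universality of Bayesian Predictions under Unbounded Loss and Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sancetta (2007) bounds the excess loss of Bayesian predictions by a power of the resolvability index, allowing for unbounded losses and misspecified models. This paper determines how far such bounds can go. Under a uniform version of his $r$-th moment condition, the best exponent in finite samples is $\min\{1/2,1-1/r\}$ rather than $(r-1)/2r$. Under misspecification, his bound fails even for the zero-one loss. We give a replacement which, under the same kind of moment condition, is minimax up to absolute constants. For iid models and bounded losses, a lower bound on the prior mass of information neighborhoods guarantees robustness to small approximation errors if and only if it is polynomial in the radius. Finally, suppose that the prior has the local mass of a regular $k$-parameter model, and that the envelope of the loss has a bounded $r$-th moment under every model in the class. Then universality is guaranteed if and only if $r>1+k/2$. Below this threshold it can fail for an average of two stationary ergodic models.

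**Key Words:** Bayesian prediction, minimax lower bound, misspecification, model averaging, resolvability index.

**JEL Classification:** C11, C44, C53.

## 1 Introduction

A Bayesian forecast is usually an input to a decision. The loss attached to the decision is often unbounded, and the model behind the forecast is at best approximately true. The basic guarantee for Bayesian forecasts covers neither feature. It says that, for a well specified model, the cumulative relative entropy is at most the resolvability index (e.g. Barron, 1998). Merhav and Feder (1998) and Hutter (2005) carry this over to bounded losses.

Sancetta (2007) goes further in both directions. His Theorem 2 allows losses with $r$ moments. His Theorem 7 allows the true law to lie outside the class, and adds the approximation error to the index. It is attractive because its condition on the prior does not involve the unknown true law. Our purpose is to find the limits of these two results. There are three findings.

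First, under a uniform version of his moment condition, the exponent can be improved for every finite $r$. The improved exponent cannot be beaten by any predictor.

Second, approximation error and resolvability do not add. For iid models, a total approximation error $A$ over $T$ periods forces us to evaluate the index at sample sizes of $Te^{A}$ and beyond. We give matching upper and lower bounds. If the loss is bounded and we only know that the index is at most $R$, the worst case average excess loss has order $\min\{1,A/\ln(T/R)\}$, for $1\le A\le T$ and $1\le R\le T/e$. Hence the approximation error that can be tolerated is logarithmic in $T$, not linear. Linear tolerance is recovered for priors that are finite dimensional in a sense defined below.

Third, Sancetta's condition involves moments of the posterior predictive distribution, and he notes that it can be hard to check. One would prefer to assume moments under the models only. We show that this is possible, but that each regular parameter then costs half a moment of the loss.

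The rest of this section sets up notation. Section 2 states the results, each followed by a discussion of related work. Section 3 comments on the conditions and on what remains open. Proofs are in the appendix. All references to Sancetta's results are to the 2007 text.

### 1.1 Background and Notation

Let $Z_1,Z_2,\dots$ be the observations and let $\mathcal F_t$ be generated by $Z_1^t:=(Z_1,\dots,Z_t)$. A law $P$ is specified by conditional densities $p(\cdot|\mathcal F_{t-1})$, defined for every past, with respect to a sigma finite measure $\mu$. Given a class $\{P_\theta:\theta\in\Theta\}$ and a prior $w$, put $P_w:=\int P_\theta\,w(d\theta)$. Expectations under $P$, $P_\theta$ and $P_w$ are written $\mathbb E^P$, $\mathbb E^\theta$ and $\mathbb E^w$. A subscript $t-1$ denotes conditioning on $\mathcal F_{t-1}$.

We write $D_T(P\|Q)$ for the relative entropy between the laws of $Z_1^T$. Set

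$$B_T(\theta,\delta):=\{\theta':D_T(P_\theta\|P_{\theta'})\le\delta\},\qquad R_T(\theta):=\inf_{\delta>0}\{\delta-\ln w(B_T(\theta,\delta))\}.$$

We call $R_T(\theta)$ the resolvability index, without dividing by $T$. The basic guarantee mentioned above (Sancetta, 2007, Theorem 1) is

$$D_T(P_\theta\|P_w)\le R_T(\theta).\tag{1}$$

A predictor $f$ is a sequence of $\mathcal F_{t-1}$-measurable choices $f_t$ from a set $\mathfrak F$. It incurs the losses $\mathcal L(Z_t,f_t)\ge0$. Let $f_t(P)$ minimize $\mathbb E^P_{t-1}\mathcal L(Z_t,\cdot)$, and let $f_t(w):=f_t(P_w)$ be the Bayesian prediction. Measurable minimizers are assumed to exist. The average excess loss and its mean are

$$\Delta_T(P,f):=\frac1T\sum_{t=1}^T\mathbb E^P_{t-1}\big[\mathcal L(Z_t,f_t)-\mathcal L(Z_t,f_t(P))\big],\qquad \mathcal E_T(P,f):=\mathbb E^P\Delta_T(P,f).$$

The predictor is *universal* if $\sup_\theta\mathcal E_T(P_\theta,f)\to0$. For $r\in(1,\infty]$ we use throughout

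$$s:=1-1/r,\qquad\gamma:=\min\{1/2,s\}.$$

### 1.2 An Inflated Resolvability Index

The quantity that governs misspecification is

$$R_T(\theta;u):=\inf_{\delta>0}\{e^u\delta-\ln w(B_T(\theta,\delta))\},\qquad u\ge0.$$

At $u=0$ this is $R_T(\theta)$. For iid models it is the ordinary index at sample size $Te^u$.

**Definition 1** *A profile is a nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ such that $e^{-u}\rho(u)$ is nonincreasing.*

If $R_T(\theta)<\infty$, then $u\mapsto\max\{1,R_T(\theta;u)\}$ is a profile. Results for all profiles therefore cover every shape that the inflated index can have. The parametric case is the following.

**Definition 2** *The prior has exponent $\kappa>0$ if, for some $c_0\in(0,1]$,*
$$w(B_T(\theta,T\varepsilon))\ge c_0\varepsilon^\kappa\qquad\text{for all }\theta\in\Theta,\ T\ge1,\ \varepsilon\in(0,1].$$

Taking $\delta=e^{-u}$ then gives

$$R_T(\theta;u)\le1+\kappa(u+\ln T)+\ln(1/c_0).\tag{2}$$

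**Example 1** *Let $\Theta$ be a cube in $\mathbb R^k$, let $w$ have a density bounded away from zero, and suppose $D_T(P_\theta\|P_{\theta'})\le bT|\theta-\theta'|^a$. Then $w$ has exponent $k/a$, which is $k/2$ in the regular case. An average of finitely many models with positive weights inherits the largest of their exponents.*

## 2 Limits of Universality

### 2.1 The Best Exponent for Unbounded Losses

The following is a quantitative version of Conditions 2 and 6 in Sancetta (2007).

**Condition 1** *For the true law $P$, either $r\in(1,\infty)$ and*
$$\frac1T\sum_{t=1}^T\mathbb E^P\big[\mathbb E^P_{t-1}\mathcal L(Z_t,f_t(w))^r+\mathbb E^w_{t-1}\mathcal L(Z_t,f_t(P))^r\big]\le M^r,$$
*or $r=\infty$ and $\mathcal L\le M$.*

**Theorem 1**

*(i) If Condition 1 holds for $P=P_\theta$, then*
$$\mathcal E_T(P_\theta,f(w))\le4M\,(R_T(\theta)/T)^\gamma.$$

*(ii) Fix $r\in(1,\infty]$, $T\ge1$ and $R\in[1,T]$. There are a finite iid class, a prior and a loss for which every $\theta$ satisfies $R_T(\theta)\le R$ and Condition 1 with $M=1$, and every predictor $f$ satisfies*
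$$\max_\theta\mathcal E_T(P_\theta,f)\ge\tfrac1{64}(R/T)^\gamma.$$

**Remark 1** *For $r\le2$ the exponent is twice the one in Sancetta's Theorem 2. Two moments already give the rate for bounded losses.*

The upper bound replaces Pinsker's inequality with a change of measure in Hellinger distance, a device that is classical for $r=2$ (Ibragimov and Has'minskii, 1981). The lower bound uses the method of Assouad (1983). Unbounded losses are also treated by Xu and Raginsky (2022), who average the risk over the prior, and by Grünwald and Mehta (2020), whose posterior is built from the loss itself.

### 2.2 Minimax Bounds when the True Law is Outside the Class

For $1\le A\le T$ define

$$\Phi_T(\rho,A):=\Big(\frac AT\Big)^\gamma+\sup_{u\ge A}\Big(\frac Au\Big)^{s}\min\Big\{1,\frac{\rho(u)}T\Big\}^\gamma.$$

We say that $P$ is *within $A$* of the class if $D_T(P\|P_\theta)\le A$ for some $\theta$.

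**Theorem 2** *There are absolute constants $C,c>0$ such that the following hold for all $r\in(1,\infty]$ and $1\le A\le T$.*

*(i) If $D_T(P\|P_\theta)\le A$ and $P$ satisfies Condition 1, then*
$$\mathcal E_T(P,f(w))\le CM\,\Phi_T(R_T(\theta;\cdot),A).$$

*(ii) For every profile $\rho$ there are a finite class of Markov chains, a prior with $\sup_\theta R_T(\theta;\cdot)\le\rho$, and a loss with the following property. For every predictor $f$, some $P$ within $A$ of the class satisfies Condition 1 with $M=1$ and*
$$\mathcal E_T(P,f)\ge c\,\Phi_T(\rho,A).$$

*(iii) If $r=\infty$ and only $f=f(w)$ is considered, the class and $P$ in (ii) can be taken iid.*

Two extreme profiles deserve mention. Since $R_T(\theta;u)\le e^uR_T(\theta)$, the profile $Re^u$ expresses exactly the information that $R_T(\theta)\le R$. At the other extreme is the linear bound (2).

**Corollary 1** *Let $1\le A\le T$.*

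*(i) If $\rho(u)=Re^u$ with $1\le R\le T/e$, then, up to constants depending only on $r$,*
$$\Phi_T(\rho,A)\asymp\min\Big\{1,\frac A{\ln(T/R)}\Big\}^{1-1/r}.$$

*(ii) If the prior has exponent $\kappa$, and $P$ is within $A$ of the class and satisfies Condition 1, then, for an absolute constant $C$,*
$$\mathcal E_T(P,f(w))\le CM\Big[\frac{(1+\kappa)A+\kappa\ln T+\ln(1/c_0)}T\Big]^\gamma.$$

**Remark 2** *Take a bounded loss and $R=\sqrt T$. The minimax excess loss has order $T^{-1/4}$ in the well specified case. An approximation error of one nat over the whole sample raises it to order $1/\ln T$.*

The reason is that $B_T(\theta,\delta)$ constrains the models only on average under $P_\theta$. On an event of probability $e^{-u}$ they may differ by $e^u\delta$. For $u\ge A$, a law within $A$ of $P_\theta$ can give that event probability $A/u$.

Kleijn and van der Vaart (2006) and Shalizi (2009) avoid this difficulty by measuring prior neighborhoods under the true law. Feder and Polyanskiy (2021) compare well specified and misspecified minimax regret under the log loss. Ryabko (2016) gives a class for which, under misspecification, every Bayesian mixture is beaten by another predictor. Theorem 2 answers a different question: exactly what is guaranteed by prior mass conditions that can be checked within the model.

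### 2.3 Priors that Tolerate Misspecification

The classes in Theorem 2 depend on $T$. We now fix the class, the prior and the true law. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing.

**Condition 2** *The models are iid and, for some $c_0>0$,*
$$w\{\theta':D_1(P_\theta\|P_{\theta'})\le e^{-x}\}\ge c_0e^{-\varphi(x)}\qquad\text{for all }\theta\in\Theta,\ x\ge0.$$

Whatever $\varphi$ is, this implies $\sup_\theta R_T(\theta)=o(T)$.

**Theorem 3** *Let $\kappa:=\limsup_{x\to\infty}\varphi(x)/x$.*

*(i) Suppose that $\kappa<\infty$, that Condition 2 holds, and that $\mathcal L\le1$. For any $P$, put $\alpha:=\limsup_T\inf_\theta D_T(P\|P_\theta)/T$. Then, for an absolute constant $C$,*
$$\limsup_T\mathcal E_T(P,f(w))\le C\sqrt{(1+\kappa)\alpha}.$$

*(ii) Suppose $\kappa=\infty$. There are a countable class and a prior satisfying Condition 2, a member $P_{\theta^*}$ and a zero-one loss such that*
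$$\limsup_T\mathcal E_T(P,f(w))=1$$
*holds for iid laws $P$ with $D_1(P\|P_{\theta^*})$ arbitrarily small. It also holds for a law $P$ of independent observations with $D_T(P\|P_{\theta^*})=o(T)$.*

**Remark 3** *The last statement contradicts Theorem 7 in Sancetta (2007), whose right hand side tends to zero in this example. The gap is in his display (24). It takes the expectation of a log likelihood ratio under $P$, whereas membership of $B_T(\theta,\delta)$ controls it under $P_\theta$.*

Inconsistency of Bayes under misspecification is known from Grünwald and Langford (2007) and Grünwald and van Ommen (2017). In their examples the mixture still competes with the best model under the log loss. In Theorem 3 the mixture itself fails, however small the approximation error. Baraud and Birgé (2020) modify the posterior to make it robust to small Hellinger perturbations. The perturbations here are small in the stronger sense of relative entropy.

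### 2.4 Universality under Moments of the Models Only

We return to the well specified case, and replace Condition 1 by an assumption that does not mention the posterior.

**Condition 3** *There is a measurable $U$ with $\mathcal L(z,f)\le U(z)$ for all $z$ and $f$, and $\sup_{\theta,t}\mathbb E^\theta U(Z_t)^r\le M^r<\infty$ for some $r\in(1,\infty)$.*

**Theorem 4**

*(i) Suppose the prior has exponent $\kappa$ and Condition 3 holds with $r>1+\kappa$. Then $f(w)$ is universal. More precisely, with $d:=(r-1-\kappa)/(r-1+\kappa)$,*
$$\sup_\theta\mathcal E_T(P_\theta,f(w))=O\big((T^{-1}\ln T)^\gamma+(T^{-d}\ln T)^s\big).$$

*(ii) Let $k\ge1$ be an integer and $1<r\le1+k/2$. There is a class, made of a $k$-parameter Gaussian location model and one further law, with a prior of exponent $k/2$ and a two-action loss satisfying Condition 3, such that for some $\theta$*
$$\liminf_T\mathcal E_T(P_\theta,f(w))\ge1/2.$$
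*If $r<1+k/2$, all laws in the class can be taken stationary and ergodic.*

**Remark 4** *The example is an insurance problem. The true model has $k$ free parameters and no disasters. Its rival has no free parameters, and predicts a disaster that grows with the length of the calm. The calm costs the rival about $(r-1)\ln T$ in log likelihood, while estimation costs the true model $(k/2)\ln T$. So the rival is never dismissed, and the forecaster keeps paying the premium. Within either model alone, the Bayesian prediction has zero excess loss. Hence the universality of model averaging (Sancetta, 2007, Theorem 3) does not extend to unbounded losses.*

The square loss with unrestricted predictions has no envelope, but the same threshold applies to convergence in probability.

**Theorem 5** *Let $\mathfrak F=\mathbb R$ and $\mathcal L(z,f)=(y(z)-f)^2$, where $y$ is a real function with $\sup_{\theta,t}\mathbb E^\theta|y(Z_t)|^{2r}<\infty$ and $r\in(1,\infty)$.*

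*(i) If the prior has exponent $\kappa<r-1$, then $\Delta_T(P_\theta,f(w))\to0$ in $P_\theta$-probability, uniformly in $\theta$.*

*(ii) Let $k\ge1$ be an integer and $r\le1+k/2$. There are a class satisfying the moment bound, a prior of exponent $k/2$, a $\theta$ and a $c>0$ such that $P_\theta(\Delta_T(P_\theta,f(w))\ge c)\ge1/2$ for all $T\ge2$.*

Thus, with a prior of exponent $k/2$, a general guarantee for the predictive mean needs more than $k+2$ moments of the series.

Geweke (2001) and Weitzman (2007) show that integrating over a parameter can make predictive expected utility infinite. The mechanism here is different, because the relevant moments are bounded uniformly over the class, and hence also under $P_w$.

## 3 Discussion

### 3.1 Remarks on Condition 1

Condition 2 in Sancetta (2007) only asks that the moments be finite for each $\theta$ and $t$. Some uniformity is indispensable. In the first construction for Theorem 4(ii), the loss at date $t$ is bounded by a multiple of $t$. All these moments are then finite and $\sup_\theta R_T(\theta)=O(\ln T)$, yet universality fails.

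### 3.2 Remarks on Condition 3

The threshold in Theorem 4 is a defect of the Bayesian decision rule, and truncation removes it.

**Proposition 1** *Suppose Condition 3 holds and $\sup_\theta R_T(\theta)\le R$, where $0<R\le T$. Put $K:=M(T/R)^{1/r}$ and let $f_t$ minimize $\mathbb E^w_{t-1}[\mathcal L(Z_t,\cdot)1\{U(Z_t)\le K\}]$. Then*
$$\sup_\theta\mathcal E_T(P_\theta,f)\le8M(R/T)^\gamma.$$

The example for Theorem 1(ii) satisfies Condition 3, so this rate is optimal.

### 3.3 Further Remarks

The lower bounds are worst case statements, and particular models may behave much better. Several questions remain open. Theorem 2(iii) does not cover unbounded losses, and we do not claim that the rate in Theorem 4(i) is sharp. The example at $r=1+k/2$ is not stationary, nor is the one for the square loss. Finally, Theorem 5(i) gives convergence in probability only.

## A Appendix: Proofs

The proofs use four lemmata collected in Section A.1. Integrals without a stated measure are with respect to $\mu$. Put

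$$h_t(P,Q):=\int\big(\sqrt{p(\cdot|\mathcal F_{t-1})}-\sqrt{q(\cdot|\mathcal F_{t-1})}\big)^2\in[0,2],\qquad H(P,Q):=\frac1T\sum_{t=1}^Th_t(P,Q).$$

Squared Hellinger distance is at most relative entropy, so the chain rule gives

$$\mathbb E^PH(P,Q)\le D_T(P\|Q)/T.\tag{3}$$

When bounding a discrete relative entropy $\sum p\ln(p/q)$ from above, we drop terms with $p\le q$ without comment.

**Proof. [Theorem 1]** Part (i) follows from Lemma 2, Jensen's inequality (as $\gamma\le s$), (3) and (1).

For (ii), take the family of Lemma 4 with $n=R$ and the uniform prior. Letting $\delta\downarrow0$ gives $R_T(\theta)\le N\ln2\le R$. Every predictive distribution is a mixture of the $G_\sigma$, so each of the two moments in Condition 1 is at most $1/2$. The lower bound is Lemma 4(c). ■

**Proof. [Theorem 2(i)]** Put $\beta:=\gamma/s\le1$ and

$$Y:=\tfrac12H(P_\theta,P_w)\in[0,1],\qquad g(u):=\min\Big\{1,\frac{R_T(\theta;u)+2u+1}T\Big\}.$$

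By Lemma 3(c), $P_\theta(Y>g(u))\le2e^{-u}$. Let $X$ be the least integer $j\ge0$ with $Y\le g(j)$. It exists because $g$ is eventually equal to one. Then $P_\theta(X>j)\le2e^{-j}$, so

$$\mathbb E^\theta e^{X/2}\le1+\sum_{j\ge1}2e^{j/2-(j-1)}<e^3.$$

The entropy inequality $\mathbb E^PF\le D_T(P\|P_\theta)+\ln\mathbb E^\theta e^F$, applied to $F=X/2$, gives $\mathbb E^PX\le2A+6\le8A$.

Let $S:=\sup_{u\ge A}(A/u)g(u)^\beta$. Since $g$ is nondecreasing,

$$Y^\beta\le g(X)^\beta\le S\max\{1,X/A\},$$

and so $\mathbb E^PY^\beta\le9S$. The triangle inequality gives $H(P,P_w)\le2H(P,P_\theta)+4Y$. By (3) and concavity,

$$\mathbb E^PH(P,P_w)^\beta\le2(A/T)^\beta+36S.$$

Lemma 2 now yields $\mathcal E_T(P,f(w))\le4M[2(A/T)^\gamma+36S^s]$. Finally, $2u+1\le3u$ for $u\ge A$, so

$$S^s\le\sup_{u\ge A}\Big(\frac Au\Big)^s\min\Big\{1,\frac{R_T(\theta;u)}T\Big\}^\gamma+\sup_{u\ge A}\Big(\frac Au\Big)^s\Big(\frac{3u}T\Big)^\gamma.$$

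The last supremum equals $(3A/T)^\gamma$, because $\gamma\le s$. ■

**Proof. [Theorem 2(ii)]** It suffices to give one example for each term of $\Phi_T$, and to use the example for the larger term.

*First term.* Apply Lemma 4 with $n=A$. Let the class consist of a single one of the iid laws, so that its inflated index is zero. Let $P$ range over all of them. Each is within $A$ of the class and satisfies Condition 1 with $M=1$. Lemma 4(c) gives the lower bound $(A/T)^\gamma/64$.

*Second term.* Choose $u\ge A$ attaining at least half of the supremum. Put $\zeta:=A/u$ and note that $e^{-u}\le1/u\le\zeta\le1$. Apply Lemma 4 with $n=\min\{\rho(u),T\}$.

Let $Z_t=(I,V_t)$, where $I\in\{0,1\}$ is drawn at the first date and never changes. If $I=0$, then $V_t=0$ for all $t$. If $I=1$, the $V_t$ are iid with law $G_\sigma$. The event $\{I=1\}$ has probability $e^{-u}$ under the model $P_\sigma$, and probability $\zeta$ under the true law $P'_\sigma$. The prior is uniform. The loss is that of Lemma 4, applied to $V_t$ and multiplied by $\zeta^{-1/r}$.

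We have $D_T(P_\sigma\|P_{\sigma'})\le e^{-u}n$ for all $\sigma,\sigma'$. Taking either $\delta=e^{-u}n$ or $\delta\downarrow0$, and using Definition 1,

$$R_T(\sigma;v)\le n\min\{e^{v-u},1\}\le\rho(v)\qquad\text{for all }v\ge0.$$

Moreover, $D_T(P'_\sigma\|P_\sigma)\le\zeta\ln(\zeta e^u)\le A$.

Condition 1 is immediate if $r=\infty$, so let $r<\infty$. Given $I=1$, the $r$-th moment of the envelope of the loss is at most $1/(2\zeta)$ under any mixture of the $G_\sigma$. Given $I=0$, it vanishes. Each moment in Condition 1 is therefore at most $1/2$, where for the predictive moment at $t=1$ we use $e^{-u}\le\zeta$.

Under $P'_\sigma$, the prediction $\sigma$ is optimal at every date. Conditioning on $I=1$ and using Lemma 4(c), the average of $\mathcal E_T(P'_\sigma,f)$ over $\sigma$ is at least $\zeta^{s}(n/T)^\gamma/64$. ■

**Proof. [Theorem 2(iii)]** The example for the first term is already iid. For the second, keep $u$ and $\zeta$, and now put $n:=\min\{\rho(u)/2,T\}$. If $n<8$, then $\min\{1,\rho(u)/T\}\le16/T$ and the first example suffices. So assume $n\ge8$.

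Put $m:=e^{-u}/T$ and $\eta:=\frac14\sqrt{n/T}$. Let $Z_t=(X_t,Y_t)\in\{0,1\}\times\{-1,1\}$ be iid with independent components, and let the loss be $1\{f\ne y\}$. The three models and the true law are as follows.

| Law | Probability that $X_t=1$ | Mean of $Y_t$ | Prior weight |
|---|---|---|---|
| $P_0$ | $m$ | $\eta$ | $e^{-n}$ |
| $P_1$ | $me^{-n}$ | $\eta$ | $1-e^{-1}-e^{-n}$ |
| $P_2$ | $m$ | $-\eta$ | $e^{-1}$ |
| $P$ | $\zeta/T$ | $\eta$ | |

Models 1 and 2 have weight at least $e^{-1}$, so their inflated indices are at most one. Since $D_T(P_0\|P_1)\le ne^{-u}$ and $-\ln(1-e^{-1})<1/2$,

$$R_T(0;v)\le\min\{ne^{v-u}+\tfrac12,\ n\}\le\rho(v).$$

Also, $D_T(P\|P_0)\le\zeta\ln(\zeta e^u)\le A$.

Let $\ell_t$ be the log likelihood ratio of $Y_1^t$ for mean $\eta$ against mean $-\eta$. Its expectation under $P$ is at most $3T\eta^2=3n/16$. By Lemma 3(a), $\ell_t\le1+n/2$ with probability at least $5/8$.

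Suppose this holds and some $X_i$ with $i\le t$ equals one. As $(1-m)^{-T}\le2$, the posterior odds against model 2 are at most

$$3e^{1-n+\ell_t}\le3e^{-2}<1.$$

Then $f_{t+1}(w)=-1$, which has conditional excess loss $\eta$. The event concerning the $X_i$ is independent of $\ell_t$ and has probability at least $\zeta t/(2T)$. Averaging over $t=0,\dots,T-1$ gives $\mathcal E_T(P,f(w))\ge5\zeta\eta/64$, which has the required order. ■

**Proof. [Corollary 1]** For (i), let $\lambda:=\ln(T/R)\ge1$. If $A\ge\lambda$, then $\Phi_T\in[1,2]$. Otherwise $u=\lambda$ contributes $(A/\lambda)^s$ to the supremum, and larger $u$ contribute less. For $A\le u\le\lambda$ we have $\lambda/u\le1+\lambda-u$, so

$$(A/u)^se^{-\gamma(\lambda-u)}\le(A/\lambda)^s\sup_{x\ge0}(1+x)e^{-\gamma x}.$$

The first term of $\Phi_T$ is at most $A^se^{-\gamma\lambda}$, which obeys the same bound.

For (ii), note that for $u\ge A$ the right hand side of (2) is at most $u/A$ times its value at $A$. Apply Theorem 2(i) and use $\gamma\le s$. ■

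**Proof. [Theorem 3]** In case (i) the prior has exponent $\kappa+1$. Apply Corollary 1(ii) with $r=\infty$ and $A=1+\inf_\theta D_T(P\|P_\theta)$. The resulting bound is trivial when $A>T$.

*The class for (ii).* As $\kappa=\infty$, we can choose $x_1\ge1$ and $x_{j+1}\ge x_j+1$ such that the integers $T_j:=\lfloor\varphi(x_j)/4\rfloor$ are positive and satisfy

$$T_{j+1}\ge4T_j,\qquad\ln(1/m_j)\le4^{-j}T_j,\qquad\text{where }m_j:=\frac{e^{-x_j}}{8T_j}.$$

In particular $T_j\ge3\cdot4^j$ and $\sum_jm_j<1/2$.

Let $Z_t=(X_t,Y_t)\in\{0,1,2,\dots\}\times\{0,1\}$, with loss $1\{f\ne y\}$. For $j\in\{1,2,\dots,\infty\}$, model $j$ has $Y_t=0$ and

$$P_j(X_t=i)=\begin{cases}m_i,&1\le i<j,\\ m_ie^{-4T_i},&i\ge j,\end{cases}$$

with the remaining mass at zero. Under model 0, $X_t$ has the same law as under $P_\infty$, and $Y_t$ is an independent Bernoulli variable with mean $3/4$. Take $\theta^*=\infty$.

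The prior has $w_0=1/2$, $w_\infty=0$ and $w_{j+1}=e^{-4T_j}$ for $j\ge1$. The remaining mass, at least $1/4$, goes to $w_1$.

*Condition 2.* For $1\le j<l\le\infty$,

$$D_1(P_l\|P_j)\le\sum_{i\ge j}4T_im_i\le e^{-x_j}.$$

Given $x\ge0$, let $j$ be the least index with $x\le x_j$. The neighborhood of radius $e^{-x}$ around any $l\ge1$ contains $\min\{j,l\}$, so its mass is at least $w_j$. For $j=1$ this is at least $1/4$. For $j>1$ it is at least $e^{-\varphi(x_{j-1})}\ge e^{-\varphi(x)}$. Model 0 has mass $1/2$. Hence Condition 2 holds with $c_0=1/4$.

*The posterior.* Suppose that $t\le T_j$, that $Y_1=\dots=Y_t=0$, and that the symbol $j$ occurs among $X_1,\dots,X_t$. Each observation multiplies the likelihood ratio of any model against model 0 by at most 8. For models $1,\dots,j$, the symbol $j$ contributes a further factor $e^{-4T_j}$. The models beyond $j$ have total prior mass at most $2e^{-4T_j}$. So the posterior odds against model 0 are at most

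$$5\cdot8^{T_j}e^{-4T_j}<1/2.$$

The predictive probability of $Y_{t+1}=1$ then exceeds $1/2$, and $f_{t+1}(w)=1$.

Consequently, if $Y_t\equiv0$ under $P$ and $\tau_j$ is the first date with $X_t=j$, then

$$\mathcal E_{T_j}(P,f(w))\ge1-\mathbb E^P\tau_j/T_j.\tag{4}$$

*The true laws.* Fix $J$. Let $P$ be the iid law obtained from $P_\infty$ by raising the mass of each symbol $j\ge J$ to $2^j/T_j$, at the expense of the symbol zero. This is possible because $\sum_j2^j/T_j\le1/3$. Then

$$D_1(P\|P_\infty)\le\sum_{j\ge J}\frac{2^j}{T_j}\ln\frac1{m_j}\le2^{1-J}.$$

For $j\ge J$ we have $\mathbb E^P\tau_j=2^{-j}T_j$, so the bound (4) tends to one.

For the last statement, let $t_j:=\lceil2^{-j}T_j\rceil$, which is strictly increasing. Under $P$, set $Z_{t_j}=(j,0)$ and draw all other observations independently from $P_\infty$. The bound (4) again tends to one, while

$$D_T(P\|P_\infty)=\sum_{j:\,t_j\le T}\ln\frac1{m_j}\le\sum_{j:\,t_j\le T}2^{-j}t_j=o(T)$$

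by dominated convergence. ■

**Proof. [Theorems 4(i) and 5(i)]** For Theorem 5, put $U:=y^2$ and let $M^r$ bound its $r$-th moments. Fix $\theta$. Write $p_t,q_t$ for the conditional densities of $Z_t$ under $P_\theta,P_w$, and put $R:=R_T(\theta)$. Define

$$\Lambda:=e^2c_0^{-1}T^{\kappa(1+d)},\qquad\Omega_t:=\{p_\theta(Z_1^{t-1})\le\Lambda p_w(Z_1^{t-1})\}.$$

Lemma 3(b), with $\delta=T^{-d}$ and $x=1$, gives

$$P_\theta\Big(\bigcup_{t\le T}\Omega_t^c\Big)\le T^{-d}.\tag{5}$$

Changing measure on $\Omega_t$,

$$\mathbb E^\theta\Big[1_{\Omega_t}\int U^rq_t\Big]\le\Lambda\,\mathbb E^wU(Z_t)^r\le\Lambda M^r.$$

Split the next integral according to whether $q_t\le4p_t$. By Lemma 1 and Hölder's inequality,

$$\int U|p_t-q_t|\le3\Big(\int U^rp_t\Big)^{1/r}h_t^\gamma+\Big(\int U^rq_t\Big)^{1/r}(4h_t)^s.$$

Apply Hölder's inequality again, jointly over dates and sample paths, and use (3) and (1). This gives

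$$\frac1T\sum_{t=1}^T\mathbb E^\theta\Big[1_{\Omega_t}\int U|p_t-q_t|\Big]\le3M\Big(\frac RT\Big)^\gamma+M\Lambda^{1/r}\Big(\frac{4R}T\Big)^s.\tag{6}$$

By (2), $R=O(\ln T)$ uniformly in $\theta$. The choice of $d$ gives $\kappa(1+d)-(r-1)=-d(r-1)$. So the last term in (6) is $O((T^{-d}\ln T)^s)$.

For Theorem 4(i), optimality of $f_t(w)$ under $q_t$ bounds the conditional excess loss on $\Omega_t$ by $\int U|p_t-q_t|$. The complement contributes at most $\mathbb E^\theta[1_{\Omega_t^c}U(Z_t)]\le MT^{-ds}$, by (5).

For Theorem 5(i), the conditional excess loss on $\Omega_t$ is

$$\Big(\int y\,(p_t-q_t)\Big)^2\le2\int U|p_t-q_t|,$$

by the Cauchy–Schwarz inequality. The claim follows from (5), (6) and Markov's inequality. ■

**Proof. [Theorems 4(ii) and 5(ii)]** Put $\kappa:=k/2$. Let $Z_t=(X_t,V_t)$, where the two component processes are independent. For $\theta\in[-1,1]^k$, the $X_t$ are iid $N(\theta,I_k)$ and $V$ follows a *calm* law. Under one further parameter $*$, the $X_t$ are iid $N(0,I_k)$ and $V$ follows a *disaster* law. The two laws of $V$ are specified below.

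The prior gives mass $1/2$ to $*$ and spreads the rest uniformly on the cube. It has exponent $\kappa$, because $D_T(P_\theta\|P_{\theta'})=T|\theta-\theta'|^2/2$ on the cube. The true parameter is $\theta=0$.

Let $\xi_t:=t^{-1/2}\sum_{i\le t}X_i$, which is standard normal. Extending the integral to $\mathbb R^k$,

$$\int_{[-1,1]^k}\exp\big(\sqrt t\,\theta'\xi_t-t|\theta|^2/2\big)\,d\theta\le(2\pi/t)^\kappa e^{|\xi_t|^2/2}.$$

Let $S_t$ be the likelihood ratio of $V_1^t$ for the disaster law against the calm law. For some $c_k>0$, the posterior probability $\pi_t$ of $*$ therefore satisfies

$$\frac{\pi_t}{1-\pi_t}\ge c_k\,S_t\,t^\kappa e^{-|\xi_t|^2/2},\qquad t\ge1.\tag{7}$$

For Theorem 4, the calm law is $V_t\equiv0$. The actions are 0 (do not insure) and 1 (insure), with losses $V_t$ and 1 respectively. An envelope is $1+V_t$. Under the true law, the excess loss at each date equals the probability of insuring.

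*A single disaster, $r\le1+\kappa$.* Let $\Pr(\tau>t)=(t+1)^{-\kappa}$ for $t\ge0$, and set $V_t:=bt\,1\{\tau=t\}$ with $b>0$. Then

$$\mathbb E^*V_t^r\le\kappa b^rt^{r-1-\kappa}\le\kappa b^r,$$

so Condition 3 holds. Along the calm path $S_t=(t+1)^{-\kappa}$, and $(t+1)\Pr(\tau=t+1\mid\tau>t)$ is bounded away from zero. By (7),

$$\mathbb E^w_tV_{t+1}\ge c_k'\,b\,e^{-|\xi_t|^2/2},$$

where $c'_k>0$ does not depend on $b$ or $t$. For large $b$ this exceeds one with probability at least $1/2$, at every $t\ge1$. In that event the Bayesian insures.

*Stationary disasters, $r<1+\kappa$.* Choose $\lambda\in(r-1,\kappa)$. Take a stationary renewal process on the integers whose gaps $\Gamma$ satisfy $\Pr(\Gamma=j)\propto j^{-2-\lambda}$ for $j\ge1$. At a renewal date, let $V_t$ be twice the gap that has just ended. At other dates let $V_t=0$.

This process is a function of an irreducible, aperiodic, positive recurrent chain. So $Z$ is stationary and ergodic. Also $\mathbb E^*V_t^r=2^r\,\mathbb E\Gamma^r/\mathbb E\Gamma<\infty$. Along the calm path, for some $c>0$,

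$$S_t=\frac{\mathbb E(\Gamma-t)_+}{\mathbb E\Gamma}\ge ct^{-\lambda},\qquad\mathbb E^*_tV_{t+1}=\frac{2\,\mathbb E[\Gamma1\{\Gamma>t\}]}{\mathbb E(\Gamma-t)_+}\ge2.$$

Since $\lambda<\kappa$, (7) shows that $\pi_t\to1$ in probability. The Bayesian insures whenever $\pi_t>1/2$, so $\mathcal E_T(P_0,f(w))\to1$.

*Square loss, $r\le1+\kappa$.* For $j\ge0$, draw $\tau_j$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$, independently over $j$. Let $V_t=(W_t,Y_t)$, where $W_t$ indicates whether $t$ is one of the $\tau_j$. The target is $y(Z_t)=Y_t$.

Under the calm law, $Y_t\equiv0$. Under the disaster law, draw an independent $J\ge0$ with $\Pr(J\ge j)=2^{-\kappa j}$. Set $Y_{\tau_J+1}=2^{J/2}$, and $Y_t=0$ at all other dates. If $2^j\le t-1<2^{j+1}$, then

$$\mathbb E^*|Y_t|^{2r}\le2^{-\kappa j}\,2^{-j}\,2^{rj}\le1.$$

Under the true law, at $t=\tau_j$ we have $S_t=2^{-\kappa j}\ge t^{-\kappa}$ and

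$$f_{t+1}(w)=\pi_t(1-2^{-\kappa})2^{j/2},$$

whereas the optimal prediction is zero. The vector $\xi_{\tau_j}$ is standard normal, because $\tau_j$ is independent of $X$. By (7), there is $c>0$, not depending on $j$, such that $f_{\tau_j+1}(w)^2\ge4c\,2^j$ with probability at least $1/2$. Given $T\ge2$, choose $j$ with $2^{j+1}\le T<2^{j+2}$. This single date then gives $\Delta_T\ge c$. ■

**Proof. [Proposition 1]** Use $p_t,q_t$ as above. By the definition of $f_t$ and Lemma 1, the conditional excess loss is at most

$$\int_{U\le K}U|p_t-q_t|+\int_{U>K}Up_t\le3\Big(\int U^rp_t\Big)^{1/r}h_t^\gamma+4Kh_t+K^{1-r}\int U^rp_t.$$

Averaging as in (6) gives $3M(R/T)^\gamma+5M(R/T)^s$, and $s\ge\gamma$. ■

### A.1 Technical Lemmata

**Lemma 1** *Let $p,q$ be densities, $h:=\int(\sqrt p-\sqrt q)^2$ and $a\ge0$. Let $\|a\|$ be the norm of $a$ in $L_r(p)$. Then*

$$\int a(p-q)_+\le2\|a\|h^\gamma,\qquad\int_{q\le4p}a|p-q|\le3\|a\|h^\gamma,\qquad\int_{q>4p}q\le4h.$$

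**Proof.** Let $g:=|1-\sqrt{q/p}|$ on $\{q\le4p,\ p>0\}$ and $g:=0$ elsewhere. Then $0\le g\le1$ and $\int g^2p\le h$. It follows that $(\int g^{1/s}p)^s\le h^\gamma$: use $g^{1/s}\le g^2$ if $s\le1/2$, and Jensen's inequality otherwise. Hölder's inequality gives $\int agp\le\|a\|h^\gamma$.

Now $|p-q|\le2gp$ on $\{q\le p\}$, and $|p-q|\le3gp$ on $\{q\le4p\}$. This proves the first two claims. On $\{q>4p\}$ we have $\sqrt q-\sqrt p\ge\sqrt q/2$, which proves the third. ■

**Lemma 2** *Under Condition 1, $\mathcal E_T(P,f(w))\le4M\big(\mathbb E^PH(P,P_w)^{\gamma/s}\big)^s$.*

**Proof.** Fix $t$ and the past. Let $p,q$ be the conditional densities under $P,P_w$. Put $a:=\mathcal L(\cdot,f_t(w))$ and $b:=\mathcal L(\cdot,f_t(P))$. Almost surely,

$$\int bp\le\int ap<\infty,\qquad\int aq\le\int bq<\infty.$$

Hence

$$\int(a-b)p\le\int(a-b)(p-q)\le\int a(p-q)_++\int b(q-p)_+\le4M_th_t^\gamma,$$

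where $M_t^r:=\int a^rp+\int b^rq$, or $M_t:=M$ if $r=\infty$. The last step uses Lemma 1 twice, once with $p$ and $q$ exchanged. Apply Hölder's inequality jointly over dates and sample paths, and then the concavity of $x^{\gamma/s}$ to the average over dates. ■

**Lemma 3** *Let $\delta,x>0$ and $u\ge0$.*

*(a) If $D_T(P\|Q)\le\delta$ and $\ell_t:=\ln(p(Z_1^t)/q(Z_1^t))$, then $P(\max_{t\le T}\ell_t>1+x)\le\delta/x$.*

*(b) With $P_\theta$-probability at least $1-\delta/x$,*
$$\max_{t\le T}\ln\frac{p_\theta(Z_1^t)}{p_w(Z_1^t)}\le1+x-\ln w(B_T(\theta,\delta)).$$

*(c) $P_\theta\big(TH(P_\theta,P_w)>R_T(\theta;u)+2u+1\big)\le2e^{-u}$.*

**Proof.** (a) Under $P$, $\ell_t$ is a submartingale, hence so is $(\ell_t-1)_+$. Moreover $(\ell-1)_+\le\ell-1+e^{-\ell}$ and $\mathbb E^Pe^{-\ell_T}\le1$. So $\mathbb E^P(\ell_T-1)_+\le\delta$, and Doob's inequality applies.

(b) Let $B:=B_T(\theta,\delta)$. We may assume $w(B)>0$. Put $Q:=\int_BP_{\theta'}\,w(d\theta')/w(B)$. By convexity $D_T(P_\theta\|Q)\le\delta$, and $p_w\ge w(B)q$. Apply (a).

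(c) We use the Hellinger supermartingale of Vovk (1987) and Hutter and Muchnik (2007). Since $\int\sqrt{pq}=1-h/2\le e^{-h/2}$, the process

$$\Big(\frac{p_w(Z_1^t)}{p_\theta(Z_1^t)}\Big)^{1/2}\exp\Big(\frac12\sum_{i\le t}h_i(P_\theta,P_w)\Big)$$

is a $P_\theta$-supermartingale started at one. By Markov's inequality,

$$TH(P_\theta,P_w)\le\ln\frac{p_\theta(Z_1^T)}{p_w(Z_1^T)}+2u$$

outside an event of probability at most $e^{-u}$. Combine this with (b) for $x=e^u\delta$, and let $\delta$ run through a minimizing sequence for $R_T(\theta;u)$. ■

**Lemma 4** *Let $r\in(1,\infty]$, $n\in[1,T]$ and $N:=\lfloor n\rfloor$. There are laws $G_\sigma$, $\sigma\in\{-1,1\}^N$, on a finite set containing a point $0$, and a loss with $\mathfrak F=\{-1,1\}^N$ and $\mathcal L(0,\cdot)=0$, such that:*

*(a) $T\,D_1(G_\sigma\|G_{\sigma'})\le n$ for all $\sigma,\sigma'$.*

*(b) The envelope $\max_f\mathcal L(\cdot,f)$ has norm $1/2$ in every $L_r(G_\sigma)$.*

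*(c) Under iid sampling from $G_\sigma$, the prediction $\sigma$ is optimal. For every predictor and every $t\le T$, the expected excess loss at date $t$, averaged over $\sigma$, is at least $(n/T)^\gamma/64$.*

**Proof.** If $r\ge2$, put $\nu:=1$ and $\eta:=\frac14\sqrt{N/T}$. If $r<2$, put $\nu:=N/T$ and $\eta:=\frac14$. In both cases

$$T\nu\eta^2=N/16,\qquad\nu^s\eta=\tfrac14(N/T)^\gamma.$$

For $1\le i\le N$ and $y=\pm1$, set

$$G_\sigma(0):=1-\nu,\qquad G_\sigma(i,y):=\frac{\nu(1+\eta y\sigma_i)}{2N},\qquad\mathcal L((i,y),f):=\tfrac12\nu^{-1/r}1\{f_i\ne y\}.$$

Part (b) is immediate. Each coordinate in which $\sigma$ and $\sigma'$ differ contributes

$$\frac{T\nu}N\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3T\nu\eta^2}N=\frac3{16}$$

to the relative entropy of $T$ observations. This gives (a).

Each coordinate with $f_i\ne\sigma_i$ adds $\nu^s\eta/(2N)$ to the expected loss. By Pinsker's inequality, changing one coordinate of $\sigma$ changes the law of the sample by less than $1/2$ in total variation. So any estimate of $\sigma_i$ is wrong with probability at least $1/4$, on average over $\sigma$. The averaged excess loss is therefore at least $(N/T)^\gamma/32$. Since $N\ge n/2$, (c) follows. ■
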